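# Saturation of polynomial features in collective dimension reduction with non-integrable principal subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient-based collective dimension reduction, a single map with $m$ features is fitted to a family of functions by minimizing a loss derived from Poincaré inequalities. Pasco and Nouy bounded this loss from below by a quantity $\varepsilon_m$ obtained from a pointwise principal component analysis, and controlled the excess over $\varepsilon_m$ with a quadratic surrogate. We study how small this excess can be. We assume a bounded convex domain, a bounded density that is locally bounded away from zero, and a $C^1$ gradient second moment matrix with a spectral gap. Polynomial features of degree $n$ can then always achieve an excess $O(\log n/n)$. If the principal subspaces violate the Frobenius condition at one point, every such feature map has an excess of at least $c/n$. This happens already for a family of two quadratic polynomials. In the same situation, the best mean angle to the principal subspaces has exact order $n^{-1/2}$, and the best excess for rational features has order $n^{-2}$ up to a factor $\log^4 n$.

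## 1 Introduction

When a numerical model has many inputs and each run is expensive, its approximation is often built on a few features of the input. If gradients are available, these features can be selected by minimizing an error bound derived from a Poincaré inequality. For linear features this is the active subspace method [5, 15], and the minimum of the bound is a sum of eigenvalues. The extension to nonlinear features is due to [4], and quadratic surrogates to the resulting non-convex loss were proposed in [11].

Pasco and Nouy [12] carried this approach over to a *collective* setting. A family of functions $u_y:\mathcal X\subset\mathbb R^d\to\mathbb R$ is approximated by $f(g(x),y)$, where the feature map $g:\mathcal X\to\mathbb R^m$ does not depend on $y$. For independent random inputs $X$ and $Y$, the loss is
$$
\mathcal J(g):=\mathbb E\big[|\Pi^\perp_{\nabla g(X)}\nabla u_Y(X)|^2\big], \tag{1.1}
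$$
where $\Pi^\perp_{\nabla g}$ projects onto the orthogonal complement of the gradients of the features. Under a Poincaré assumption on the level sets of $g$, a multiple of $\mathcal J(g)$ bounds the best mean squared error.

Let $M(x):=\mathbb E_Y[\nabla u_Y(x)\nabla u_Y(x)^T]$ have eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_d(x)$. Let $\mathcal V(x)$ be its dominant $m$-dimensional eigenspace, and set $\varepsilon_m:=\sum_{i>m}\mathbb E[\lambda_i(X)]$. For polynomial features of degree at most $n$, under normalization, nondegeneracy and concavity assumptions, [12] proves
$$
0\le \mathcal J(g)-\varepsilon_m\lesssim \mathcal L(g)^{\frac1{1+2(n-1)m}}, \tag{1.2}
$$
where the surrogate $\mathcal L$ is quadratic in $g$. The middle term vanishes if $\operatorname{span}\nabla g=\mathcal V$. The question of when such a $g$ exists is left open in [12, Remark 2.4 and Appendix A]. We ask how small the middle term can be made at a given degree. The answer limits what any surrogate, optimizer or sampling scheme can achieve.

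For $C^2$ features, exact alignment requires the Frobenius integrability condition. In contrast, Alberti's theorem [1] allows the gradient of a $C^1$ function to be prescribed outside a set of small measure. Under our assumptions it implies that $\varepsilon_m$ is the infimum of $\mathcal J$ over $C^1$ maps, but it gives no rate in the degree. The transition between these two behaviors was studied in [3], and sharp regularity thresholds for exact tangency of a surface were obtained in [2]. Approximate first integrals, with a residual bounded by the Frobenius defect, are constructed in [14]. To our knowledge, no rate for (1.1) was known in the non-integrable case. One difficulty is that (1.1) only sees the span of $\nabla g$, whose size and conditioning may vary exponentially in $n$ across the domain.

### 1.1 Contributions and outline

Let $\mathcal P_n$ be the set of polynomial maps $\mathbb R^d\to\mathbb R^m$ of total degree at most $n$. The following results hold under Assumption 2.1, which concerns the domain, the density, the regularity of $M$ and its spectral gap. The lower bounds also require that the Frobenius condition fails at some point of $\mathcal X$.

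Our first contribution is the two-sided estimate
$$
\frac cn\ \le\ \inf_{g\in\mathcal P_n}\mathcal J(g)-\varepsilon_m\ \le\ C\,\frac{\log n}{n},\qquad n\ge2. \tag{1.3}
$$
The lower bound needs no normalization or conditioning of $g$, and further smoothness of $u$ does not remove it. We derive (1.3) from a quantitative Frobenius theorem. If $s_g(x)$ is the Euclidean norm of the sines of the principal angles between $\mathcal V(x)$ and $\operatorname{span}\nabla g(x)$, then
$$
c\,n^{-1/2}\ \le\ \inf_{g\in\mathcal P_n}\mathbb E[s_g(X)^p]^{1/p}\ \le\ C_p\,n^{-1/2},\qquad 1\le p<2. \tag{1.4}
$$
The loss corresponds to the endpoint $p=2$, where we do not close the logarithmic gap.

Our second contribution concerns rational features of degree $n$, for which the best excess lies between $c/n^2$ and $C\log^4n/n^2$. The barrier in (1.3) can thus be passed by changing the class of features, although the rate saturates again.

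We proceed in the following order. Section 2 reduces the problem to estimating $s_g$. Sections 3 and 4 prove the lower and upper bounds for polynomials, and Section 5 treats rational features. Section 6 returns to the loss and gives examples, and Section 7 lists the questions that remain.

## 2 From the loss to an alignment problem

In this section we fix the setting and compare the excess loss with $s_g$. We write $|\cdot|$ for Euclidean and Frobenius norms and for the volume of a set, and $\|\cdot\|_2$ for the operator norm.

**Assumption 2.1.** We have $1\le m<d$, and the following hold.

1. The set $\mathcal X$ is bounded, open and convex. The law of $X$ has a bounded density, which is bounded away from zero on compact subsets of $\mathcal X$.
2. The matrix $M$ is $C^1$ on a neighborhood of $\overline{\mathcal X}$, and $\lambda_m>\lambda_{m+1}$ on $\overline{\mathcal X}$.

The first condition covers the $s$-concave laws with $s>0$ used in [12]. The second makes the projector $\Pi_{\mathcal V(x)}$ a $C^1$ function of $x$.

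Since $\overline{\mathcal X}$ is contractible, $\mathcal V$ has a continuous frame. By smoothing it, projecting onto $\mathcal V$ and orthonormalizing, we obtain a $C^1$ matrix $V(x)\in\mathbb R^{d\times m}$ whose columns form an orthonormal basis of $\mathcal V(x)$. We define
$$
s_g(x):=|\Pi^\perp_{\nabla g(x)}V(x)|.
$$
Note that $s_g(x)\ge1$ if $\nabla g(x)$ has rank less than $m$.

**Definition 2.2** (Frobenius condition). The field $\mathcal V$ satisfies the Frobenius condition at $x$ if $[\tau_1,\tau_2](x)\in\mathcal V(x)^\perp$ for all $C^1$ vector fields $\tau_1,\tau_2$ with values in $\mathcal V^\perp$.

**Lemma 2.3.** *For every $g\in C^1(\mathcal X,\mathbb R^m)$,*
$$
\mathbb E[(\lambda_m-\lambda_{m+1})s_g^2]\le\mathcal J(g)-\varepsilon_m\le\mathbb E[\lambda_1s_g^2].
$$

*Proof.* Fix $x$, let $W=\operatorname{span}\nabla g(x)$, and let $(v_i)$ be orthonormal eigenvectors of $M(x)$. The integrand of $\mathcal J(g)-\varepsilon_m$ is
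$$
\sum_{i\le m}\lambda_i|\Pi_W^\perp v_i|^2-\sum_{i>m}\lambda_i|\Pi_Wv_i|^2 .
$$
We have $\sum_{i\le m}|\Pi_W^\perp v_i|^2=s_g^2$ and $\sum_{i>m}|\Pi_Wv_i|^2=\dim W-m+s_g^2\le s_g^2$. Both bounds follow. ∎

In Sections 3 to 5 we keep the first condition of Assumption 2.1, and $\mathcal V$ may be any $C^1$ field of $m$-dimensional subspaces defined near $\overline{\mathcal X}$. Positive constants $c,C$ may change from line to line. They may depend on the dimensions and on the fixed data, but never on $n$ or $g$.

## 3 Lower bound for polynomial features

This section is devoted to the following result.

**Proposition 3.1.** *If the Frobenius condition fails at some point of $\mathcal X$, then $\mathbb E[s_g(X)]\ge c\,n^{-1/2}$ for all $n\ge1$ and all $g\in\mathcal P_n$.*

The proof compares two lifts of a circle of radius $r$. The lift tangent to $\mathcal V^\perp$ fails to close by a distance of order $r^2$. The lift along a level set of $g$ must close if its endpoints are within $c/n$ of each other, because $g$ is typically injective at that scale in the transverse directions. When $r^2$ is a small multiple of $1/n$, the two lifts must therefore differ in slope by about $r$.

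The main task is to control the Jacobian of $g$ along the circle, which is much longer than $1/n$. We do so by viewing the restriction of a polynomial to the whole circle as a vector-valued polynomial of the base point.

### 3.1 Two preliminary lemmas

The first lemma is a vector-valued form of the classical weak-type estimates for logarithmic derivatives, see [9].

**Lemma 3.2.** *Let $f$ be a polynomial of degree at most $N$ on $\mathbb C^d$ with values in a complex normed space, and let $\rho,h>0$. In any axis-parallel cube of $\mathbb R^d$ with side $L$, the proportion of points $x$ such that*
$$
\sup_{\zeta\in\mathbb C^d,\ |\zeta|_\infty\le\rho}\|f(x+\zeta)\|>e^h\|f(x)\|
$$
*is at most $C_dN\rho/(hL)$, where $C_d$ depends only on $d$.*

*Proof.* First let $d=1$ and $f\not\equiv0$. The function $U=\log\|f\|$ is subharmonic, and $U(\zeta)-\deg(f)\log|\zeta|$ is bounded near infinity. By the Riesz representation,
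$$
U(\zeta)=\text{const}+\int\log|\zeta-w|\,d\nu(w)
$$
for a positive measure $\nu$ of mass at most $N$.

Put $w'=\operatorname{Re}w-i(|\operatorname{Im}w|+\rho)$ and $\zeta'=\operatorname{Re}\zeta+i|\operatorname{Im}\zeta|$. For real $x$ we have $|x+\zeta-w|\le|x+\zeta'-w'|$. Using $\log|1+v|\le\operatorname{Re}v+|v|^2/2$, we obtain for $|\zeta|\le\rho$ and $f(x)\neq0$
$$
U(x+\zeta)-U(x)\le\rho|T(x)|+\int\Big(\frac{\rho^2}{2|x-w'|^2}+\log\frac{|x-w'|}{|x-w|}\Big)d\nu(w),
\qquad T(x):=\int\frac{d\nu(w)}{x-w'} .
$$
The expression in parentheses is nonnegative, and its integral over $x\in\mathbb R$ is at most $\pi\rho/2+\pi\rho$. The function $-\operatorname{Im}T$ has $L^1$ norm at most $\pi N$, and its Hilbert transform is $\operatorname{Re}T$. Markov's inequality and Kolmogorov's inequality $|\{|\mathcal Hv|>t\}|\le C\|v\|_{L^1}/t$ for the Hilbert transform show that the exceptional set has length at most $CN\rho/h$.

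For general $d$, let $f_j(x)$ be the function $(\zeta_1,\dots,\zeta_j)\mapsto f(x+\sum_{i\le j}\zeta_ie_i)$ on the polydisc of radius $\rho$, equipped with the supremum norm. It is a polynomial in $x$ of degree at most $N$, and
$$
\|f_j(x)\|=\sup_{|\zeta_j|\le\rho}\|f_{j-1}(x+\zeta_je_j)\|.
$$
Apply the one-dimensional bound to $f_{j-1}$ on each line parallel to $e_j$, with $h/d$ in place of $h$, and sum over $j$. ∎

The second lemma gives injectivity without any bound on the condition number of the Jacobian.

**Lemma 3.3.** *Let $\phi:\mathbb R^m\to\mathbb R^m$ be smooth, let $\omega_k=d\phi_1\wedge\dots\wedge d\phi_k$, and assume $\omega_m(0)\ne0$. If*
$$
|\omega_k(\zeta)-\omega_k(0)|\le\frac{|\omega_k(0)|}{4m+1}\qquad(|\zeta|\le\rho,\ 1\le k\le m),
$$
*then $\phi$ is injective on the ball $|\zeta|<\rho/(2\sqrt m)$.*

*Proof.* Choose orthonormal coordinates in which each $\omega_k(0)$ is a multiple of $d\zeta_1\wedge\dots\wedge d\zeta_k$, and work in the cube $(-\ell,\ell)^m$ with $\ell=\rho/\sqrt m$. There, the $k$-th leading principal minor $\Delta_k$ of the Jacobian does not vanish. Every other $k\times k$ minor of its first $k$ rows is at most $|\Delta_k|/(4m)$ in modulus. By Cramer's rule, the level sets of $(\phi_1,\dots,\phi_k)$ are locally graphs over the last $m-k$ coordinates, with partial derivatives bounded by $1/(4m)$.

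Let $\zeta,\zeta'\in(-\ell/2,\ell/2)^m$ satisfy $\phi(\zeta)=\phi(\zeta')$. Let $\Sigma_k$ be the connected component of $\zeta$ in its level set of $(\phi_1,\dots,\phi_k)$. When a segment of $(-\ell,\ell)^{m-k}$ is lifted to $\Sigma_k$ starting from $\zeta$, each of the first $k$ coordinates changes by at most $3\ell/8$, so the lift stays in the cube. These lifts form a graph over all of $(-\ell,\ell)^{m-k}$. This graph is open and closed in the level set, hence equals $\Sigma_k$.

The sets $\Sigma_k$ decrease from the whole cube $\Sigma_0$ to $\Sigma_m=\{\zeta\}$. Suppose that $\zeta'\in\Sigma_{k-1}$, and let $\zeta''\in\Sigma_k$ have the same last $m-k$ coordinates as $\zeta'$. On the graph $\Sigma_{k-1}$, the derivative of $\phi_k$ with respect to $\zeta_k$ is $\Delta_k/\Delta_{k-1}\ne0$, where $\Delta_0=1$. Since $\phi_k(\zeta'')=\phi_k(\zeta')$, we get $\zeta'=\zeta''\in\Sigma_k$. By induction, $\zeta'=\zeta$. ∎

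### 3.2 Local coordinates

After a translation, the Frobenius condition fails at $0$. The bracket modulo $\mathcal V(0)^\perp$ is a nonzero skew bilinear map on $\mathcal V(0)^\perp$. After a rotation, we may therefore assume that it is nonzero on $(e_1,e_2)$ and that $\mathcal V(0)=\operatorname{span}(e_3,\dots,e_{m+2})$. We identify this last space with $\mathbb R^m$ and write $z=(x_3,\dots,x_{m+2})$.

On a small closed cube $\mathcal C^*\subset\mathcal X$ centered at $0$, there are $C^1$ maps $A_1,A_2:\mathcal C^*\to\mathbb R^m$ such that $\tau_i:=e_i+A_i\in\mathcal V^\perp$. We choose the cube so small that $|A_i|\le1$, that $\|\Pi_{\mathcal V(x)}-\Pi_{\mathcal V(0)}\|_2\le1/4$, and that
$$
\beta:=[\tau_1,\tau_2]=\tau_1\cdot\nabla A_2-\tau_2\cdot\nabla A_1\quad\text{satisfies}\quad|\beta|\ge\beta_0>0 . \tag{3.1}
$$
Let $\mathcal C$ be the concentric cube with half the side.

For a smooth feature map $g$, let $D$ be its $m\times m$ Jacobian with respect to $z$, and set
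$$
Q=\det D,\qquad G_i=-\operatorname{adj}(D)\,\partial_ig,\qquad B_i=G_i/Q\qquad(i=1,2).
$$
Where $Q\neq0$, the fields $e_i+B_i$ are tangent to the level sets of $g$. Jacobi's formula for $\partial_iQ$ and the Piola identity $\sum_j\partial_{z_j}\operatorname{adj}(D)_{jk}=0$ give
$$
\partial_iQ+\operatorname{div}_zG_i=0. \tag{3.2}
$$
Writing $A=(A_1,A_2)$ and $B=(B_1,B_2)$, we define $\sigma=\min(1,|B-A|)$, with $\sigma=1$ where $Q=0$.

**Lemma 3.4.** *On $\mathcal C^*$ we have $\sigma\le4s_g$.*

*Proof.* We may assume $s_g\le1/4$. Then $W=\operatorname{span}\nabla g$ has dimension $m$ and $\|\Pi_W-\Pi_{\mathcal V}\|_2\le s_g$. Hence $|\Pi_Wv|\ge|v|/2$ for $v\in\mathcal V(0)$. It follows that $Q\neq0$ and
$$
|B_i-A_i|\le2|\Pi_W(B_i-A_i)|=2|\Pi_W\tau_i|\le2\sqrt2\,s_g .\qquad∎
$$

### 3.3 Lifting a circle to a level set

Fix $g\in\mathcal P_n$. If $Q\equiv0$ then $\sigma\equiv1$ and the required bound is immediate, so assume $Q\not\equiv0$. Let $\Omega=(Q,G_1,G_2)$, and let $\omega_k$ be the vector of $k\times k$ minors of the first $k$ rows of $D$. These polynomials have degree at most $N:=mn$.

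We will fix a large constant $K$, then a small constant $\delta\in(0,1)$, and take $n$ large in terms of both. Until the final step, $c$ and $C$ do not depend on $K$ or $\delta$. Choose $R$ and $r$ with
$$
R=\frac1{K^2N},\qquad \frac{\delta R}4\le r^2\le\delta R, \tag{3.3}
$$
such that $\mathcal C$ is tiled by cubes of side $r$, which we call cells. For large $n$ we have $R\le r\le\delta$.

To a cell with center $x_c$ we attach
$$
a_i=A_i(x_c),\qquad H_i=G_i-Qa_i,\qquad \Gamma(t)=\sum_{i=1}^2\gamma_i(t)(e_i+a_i),
$$
where $\gamma(t)=r(\cos t-1,\sin t)$. We write $a=(a_1,a_2)$, $H=(H_1,H_2)$ and
$$
[f]_x:=\int_0^{2\pi}|f(x+\Gamma(t))|\,dt .
$$
In $[f]_{x+\zeta}$ we always use the loop attached to the cell of $x$. If $|\zeta|_\infty\le R$, then $|x+\Gamma(t)+\zeta-x_c|_\infty\le5r$.

We call $x\in\mathcal C$ *good* if $Q(x)\ne0$ and if, for all $\zeta\in\mathbb C^d$ with $|\zeta|_\infty\le R$,
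$$
|\omega_k(x+\zeta)|\le e\,|\omega_k(x)|\qquad(1\le k\le m), \tag{3.4}
$$
$$
[H]_{x+\zeta}\le e\,[H]_x+r|\Omega(x)|. \tag{3.5}
$$

**Lemma 3.5.** *If $K$ is large enough, then for each $\delta$ and all large $n$, at least half of $\mathcal C$ consists of good points.*

*Proof.* By Lemma 3.2, condition (3.4) fails on a proportion at most $C/K^2$ of $\mathcal C$.

For (3.5), the loop changes from cell to cell, so we first reduce the degree within each cell. Put $h=KNr$. By Lemma 3.2, outside a proportion $C/K$ of $\mathcal C$,
$$
\sup_{|\zeta|_\infty\le11r}|\Omega(x+\zeta)|\le e^h|\Omega(x)|. \tag{3.6}
$$
Let $\widetilde\Omega$ and $\widetilde H$ be the Taylor polynomials of $\Omega$ and $H$ at $x_c$, of degree $\lceil3h\rceil$. If $x$ satisfies (3.6), then $|\Omega|\le e^h|\Omega(x)|$ on the polydisc of radius $10r$ about $x_c$. By Cauchy's estimate on complex lines through $x_c$, the homogeneous term of degree $j$ is at most $2^{-j}e^h|\Omega(x)|$ on the polydisc of radius $5r$. On that polydisc we therefore have
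$$
|\Omega-\widetilde\Omega|\le e^{-h}|\Omega(x)|,\qquad |H-\widetilde H|\le Ce^{-h}|\Omega(x)|.
$$

Now apply Lemma 3.2 in the cell to the polynomial $x\mapsto\widetilde H(x+\Gamma(\cdot))$, with values in $L^1((0,2\pi);\mathbb C^{2m})$. Outside a proportion $C\lceil3h\rceil R/r\le C/K$ of the cell, it gives $[\widetilde H]_{x+\zeta}\le e[\widetilde H]_x$ for all $|\zeta|_\infty\le R$. Outside the exceptional sets, we conclude that
$$
[H]_{x+\zeta}\le e[H]_x+Ce^{-h}|\Omega(x)|.
$$
For fixed $K$ and $\delta$, $h$ has order $n^{1/2}$ and $r$ has order $n^{-1/2}$. Thus $Ce^{-h}\le r$ for large $n$, which gives (3.5). The total exceptional proportion is at most $C/K$. ∎

Let $\mathcal D$ be the open ball of $\mathbb R^m$ centered at $0$ with radius $c_0R$, where $c_0=1/(8\sqrt m\,(4m+1))$. At a good point, (3.4) and the Schwarz lemma give $|\omega_k(x+\zeta)-\omega_k(x)|\le4|\omega_k(x)||\zeta|/R$ for $|\zeta|\le R$. By Lemma 3.3,
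$$
g(x+\cdot)\text{ is injective on }\mathcal D,\qquad |Q(x+\zeta)-Q(x)|\le\tfrac14|Q(x)|\quad(\zeta\in\mathcal D). \tag{3.7}
$$

**Lemma 3.6.** *If $\delta$ is small enough and $n$ is large, every good point $x$ satisfies*
$$
[\sigma]_x+\frac1{|\mathcal D|}\int_{\mathcal D}[\sigma]_{x+\zeta}\,d\zeta\ \ge\ cr .
$$

*Proof.* We may assume $[\sigma]_x\le r$. Let $S=\max_t|\Omega(x+\Gamma(t))|$, and note that $|\Omega(x)|\le S$.

*Step 1: the Jacobian determinant is almost constant near the loop.* At the real points under consideration we have $|A-a|\le Cr$ and $|G_i-QA_i|\le C\sigma|\Omega|$. The latter bound follows from the definition of $\sigma$ when $\sigma<1$, and from $|A_i|\le1$ when $\sigma=1$. Hence $[H]_x\le CrS$. By (3.5), $[H]_{x+\zeta}\le CrS$ for all complex $\zeta$ with $|\zeta|_\infty\le R$.

For each $t$, apply Cauchy's formula on the polydisc of radius $R$ about $x+\Gamma(t)$. Integrating in $t$ and using Fubini's theorem gives
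$$
\int_0^{2\pi}\sup_{\zeta\in\mathcal D}\big(|H|+R|\nabla H|\big)(x+\Gamma(t)+\zeta)\,dt\le CrS. \tag{3.8}
$$
By (3.2), we have $(e_i+a_i)\cdot\nabla Q=-\operatorname{div}_zH_i$. Thus the derivatives in $t$ of both $Q$ and $H$ along a translated loop are bounded by $Cr|\nabla H|$. For all $t$ and all $\zeta\in\mathcal D$, (3.8) yields
$$
\begin{aligned}
|Q(x+\Gamma(t)+\zeta)-Q(x+\zeta)|&\le Cr^2S/R\le C\delta S,\\
|H(x+\Gamma(t)+\zeta)|&\le CrS+Cr^2S/R\le C\delta S.
\end{aligned}\tag{3.9}
$$
In the second line, we bounded $|H|$ by its mean plus its total variation.

Taking $\zeta=0$ and using $|\Omega|\le C(|Q|+|H|)$ gives $S\le C|Q(x)|+C\delta S$. For small $\delta$, it follows that $S\le C|Q(x)|$. Decreasing $\delta$ if needed, (3.7) and (3.9) show that at all points $x+\Gamma(t)+\zeta$ with $\zeta\in\mathcal D$,
$$
|Q-Q(x)|\le\tfrac12|Q(x)|,\qquad \sigma=|B-A|<1. \tag{3.10}
$$
Since $B-a=H/Q$, (3.8) also gives
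$$
\int_0^{2\pi}\sup_{\zeta\in\mathcal D}|B-a|(x+\Gamma(t)+\zeta)\,dt\le Cr. \tag{3.11}
$$

*Step 2: the lift closes.* For $\zeta_0\in\frac12\mathcal D$, solve
$$
\zeta'(t)=\sum_i\gamma_i'(t)\big(B_i(\eta(t))-a_i\big),\qquad \eta(t):=x+\Gamma(t)+\zeta(t),\qquad\zeta(0)=\zeta_0 .
$$
As long as $\zeta(t)\in\mathcal D$, (3.11) bounds $|\zeta(t)-\zeta_0|$ by $Cr^2\le C\delta R$. For small $\delta$ this is at most $c_0R/4$, so the solution exists on $[0,2\pi]$ and stays in $\mathcal D$.

We have $\eta'=\sum_i\gamma_i'(e_i+B_i(\eta))$, so $g$ is constant along $\eta$. Since $\Gamma(0)=\Gamma(2\pi)=0$, the injectivity in (3.7) forces $\zeta(2\pi)=\zeta_0$. In other words,
$$
\int_0^{2\pi}\sum_i\gamma_i'\,B_i(\eta)\,dt=0. \tag{3.12}
$$

*Step 3: comparison with the bracket.* We have $\eta(t)-x=\sum_j\gamma_j(t)\tau_j(x)+O(r^2+R)$. Since $\nabla A$ is uniformly continuous and $R=o(r)$,
$$
A_i(\eta(t))=A_i(x)+\sum_j\gamma_j(t)\,(\tau_j\cdot\nabla A_i)(x)+o(r)
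$$
as $n\to\infty$, uniformly in $g,x,t,\zeta_0$. Using $\int\gamma_1\gamma_2'=-\int\gamma_2\gamma_1'=\pi r^2$, we obtain
$$
\int_0^{2\pi}\sum_i\gamma_i'\,A_i(\eta)\,dt=\pi r^2\beta(x)+o(r^2).
$$
Subtract (3.12), and use (3.1), (3.10) and $|\gamma'|=r$. For large $n$ this gives
$$
\int_0^{2\pi}\sigma(\eta(t))\,dt\ge\beta_0r. \tag{3.13}
$$

Finally, for fixed $t$, the flow map $\zeta_0\mapsto\zeta(t)$ is injective from $\frac12\mathcal D$ into $\mathcal D$. Differentiating $g(\eta(t))=g(x+\zeta_0)$ shows that its Jacobian determinant is $Q(x+\zeta_0)/Q(\eta(t))$, which is at least $1/3$ by (3.10). Integrating (3.13) over $\zeta_0$ and changing variables yields
$$
\int_{\mathcal D}[\sigma]_{x+\zeta}\,d\zeta\ge\tfrac13\,2^{-m}|\mathcal D|\,\beta_0r.\qquad∎
$$

*Proof of Proposition 3.1.* Integrate the inequality of Lemma 3.6 over the good points. The loop $\Gamma$ is fixed within each cell. By Fubini's theorem, a cell therefore contributes at most $4\pi$ times the integral of $\sigma$ over the concentric cube of side $10r$. These larger cubes have bounded overlap and lie in $\mathcal C^*$ for large $n$. By Lemma 3.5,
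$$
\int_{\mathcal C^*}\sigma\ge cr .
$$
Lemma 3.4, the lower bound on the density and (3.3) give the result for all $n\ge n_0$, where $n_0$ does not depend on $g$. Smaller degrees are covered by the inclusion $\mathcal P_n\subset\mathcal P_{n_0}$. ∎

## 4 Upper bound for polynomial features

In this section we show that the order in Proposition 3.1 is attained for every $C^1$ field $\mathcal V$. We start from a sum of plane waves of frequency $k$, localized at scale $k^{-1/2}$. This idea comes from Donaldson's approximately holomorphic sections [6] and their contact versions [7, 8]. The zeros of the sum act as vortices, and the logarithm in (1.3) is the analogue of the Ginzburg–Landau vortex energy [13]. Our additional step is to turn the phase of this sum into a real polynomial of degree $O(k)$ with the same order of misalignment.

**Lemma 4.1.** *Let $\theta$ be a Lipschitz field of unit vectors on $\overline{\mathcal X}$. For every $n\geq1$, there is a random real polynomial $P$ of degree at most $n$ such that*
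$$
\mathbb P\big[|\Pi^\perp_{\nabla P(x)}\theta(x)|>t\big]\le\frac C{nt^2}\qquad(x\in\mathcal X,\ 0<t\le1).
$$

*Proof.* Let $\mathcal X\subset B(0,L)$, and put $k=n/(6eL)$ and $\rho=k^{-1/2}$. By increasing $C$, we may assume $k\ge1$.

*Step 1: construction.* Choose a real $\chi\in C_c^\infty((-1,1)^d)$ equal to one on $[-\frac12,\frac12]^d$. For $j\in\mathbb Z^d$, let $\theta_j$ be the value of $\theta$ at the point of $\overline{\mathcal X}$ nearest to $\rho j$. Let the $\xi_j$ be independent and uniform on the complex unit disc. Define
$$
F(x)=\sum_j\xi_j\,\chi(x/\rho-j)\,e^{ik\theta_j\cdot x},\qquad\Psi=F/|F|,
$$
with $\Psi=0$ where $F=0$.

Let $\kappa$ be a real even Schwartz function whose Fourier transform equals one on $B(0,2)$ and is supported in $B(0,3)$. Put $\kappa_k=k^d\kappa(k\,\cdot)$ and $h=\operatorname{Re}(\Psi*\kappa_k)$. We take for $P$ the Taylor polynomial of $h$ at $0$ of degree $n$.

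The function $h$ is bounded by a constant and has spectrum in $B(0,3k)$. By Bernstein's inequality, its derivatives of order $j$ along unit vectors are bounded by $C(3k)^j$. On $\mathcal X$ we thus have
$$
|\nabla h-\nabla P|\le C(3k)^{n+1}L^n/n!\le Ck2^{-n}. \tag{4.1}
$$

*Step 2: the gradient at a fixed point.* Fix $x\in\mathcal X$. Almost surely $F(x)\ne0$, and we write $F(x)=k^{-1/2}Ze^{i\varphi}$ with $Z>0$. Let $f(y)=e^{-ik\theta(x)\cdot y}F(x+y)$. For $|y|\le\rho$, a bounded number of indices contribute, and each satisfies $k|\theta_j-\theta(x)|\le C/\rho$. Hence $|\partial^\alpha f|\le C\rho^{-|\alpha|}$ there, for $|\alpha|\le3$.

Set $\ell=c\rho|F(x)|=cZ/k$ with $c$ small. On $|y|\le\ell$ we have $|f|\ge|F(x)|/2$. The function $\psi(y)=e^{-ik\theta(x)\cdot y}\Psi(x+y)$ equals $f/|f|$ on this ball, and so satisfies $|\partial^\alpha\psi|\le C\ell^{-|\alpha|}$ there. If $T$ is its Taylor polynomial of degree two at $0$, then
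$$
|\psi(y)-T(y)|\le C|y|^3/\ell^3\qquad\text{for all }y\in\mathbb R^d .
$$
For $|y|>\ell$, this follows from $|\psi|\le1$ and the bounds on the coefficients of $T$.

Convolution with $\kappa_k$ leaves $e^{ik\theta(x)\cdot y}T(y)$ unchanged, since $\widehat{\kappa_k}=1$ near $k\theta(x)$. Consequently,
$$
\big|\nabla(\Psi*\kappa_k)(x)-ik\theta(x)\psi(0)-\nabla\psi(0)\big|\le C\ell^{-3}\int|y|^3|\nabla\kappa_k(y)|\,dy\le CkZ^{-3}.
$$
As $|\psi|=1$ near $0$, we have $\psi(0)=e^{i\varphi}$ and $\nabla\psi(0)=ie^{i\varphi}v$ for a real vector $v$ with $|v|\le Ck/Z$. Taking real parts and using (4.1), we find
$$
k^{-1}\nabla P(x)=-\sin\varphi\,\big(\theta(x)+v/k\big)+O(Z^{-3}+2^{-n}).
$$
It follows that, for some constant $C_1\ge1$,
$$
|\Pi^\perp_{\nabla P(x)}\theta(x)|\le\frac{C_1}Z+C_1\frac{Z^{-3}+2^{-n}}{|\sin\varphi|}. \tag{4.2}
$$

*Step 3: probability estimate.* At least one term of $F(x)$ has $\chi=1$. By conditioning on the other terms, we obtain $\mathbb P[Z\le z]\le z^2/k$. In particular $\mathbb E[\min(1,Z^{-3})]\le3/k$.

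The law of $F(x)$ is rotation invariant, so $\varphi$ is uniform and independent of $Z$. Since $\mathbb P[|\sin\varphi|\le a]\le a$, the probability that the right-hand side of (4.2) exceeds $t$ is at most
$$
\mathbb P[Z\le2C_1/t]+\frac{2C_1}t\big(\mathbb E[\min(1,Z^{-3})]+2^{-n}\big)\le\frac C{nt^2}.\qquad∎
$$

**Proposition 4.2.** *For all $n\ge2$,*
$$
\inf_{g\in\mathcal P_n}\mathbb E[s_g(X)^p]\le C_p\,n^{-p/2}\quad(1\le p<2),\qquad\inf_{g\in\mathcal P_n}\mathbb E[s_g(X)^2]\le C\,\frac{\log n}n .
$$

*Proof.* Apply Lemma 4.1 to each column $\theta^{(i)}$ of $V$, and let $g_i$ be the resulting polynomial. Then $s_g\le\sum_i|\Pi^\perp_{\nabla g_i}\theta^{(i)}|$. Averaging over $X$ and over the construction, the mean of $s_g^p$ is at most
$$
C\int_0^1t^{p-1}\min\Big(1,\frac1{nt^2}\Big)\,dt .
$$
This integral has the stated order, and some realization does at least as well as the mean. ∎

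Propositions 3.1 and 4.2 prove (1.4).

**Remark 4.3.** For large $n$, the maps obtained have $s_g<1$ somewhere. Being polynomial, they have rank $m$ almost everywhere. An invertible linear change of features then gives the normalization $\mathbb E[\nabla g^T\nabla g]=I_m$ used in [12], without changing $s_g$.

## 5 Rational features

In this section we replace $\mathcal P_n$ by the set $\mathcal R_n$ of maps whose components are quotients of polynomials of degree at most $n$, with denominators that do not vanish on $\overline{\mathcal X}$. Such maps can pass from one affine piece to another across a very thin layer. The step function below is a variant of Newman's construction [10].

**Proposition 5.1.** *For all $n\ge2$, we have $\inf_{g\in\mathcal R_n}\mathbb E[s_g(X)^2]\le C\log^4n/n^2$. If the Frobenius condition fails at some point of $\mathcal X$, then $\mathbb E[s_g(X)]\ge c/n$ for all $g\in\mathcal R_n$.*

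*Proof.* For the upper bound, translate and rescale so that $\overline{\mathcal X}\subset[0,1]^d$. For integers $L\ge2$ and $q\geq1$, let $J=\lceil3\log_2L\rceil$ and define
$$
w(t)=\prod_{i=0}^J(t+2^{-i}),\qquad\Theta(t)=\frac{w(t)^{2q}}{w(t)^{2q}+w(-t)^{2q}} .
$$
The denominator is positive on $\mathbb R$, and $\Theta(-t)=1-\Theta(t)$.

For $2^{-J}\le t\le1$, all factors of $\phi(t)=w(-t)/w(t)$ have modulus at most one, and one of them has modulus at most $1/3$. Moreover $|\phi'|\le(J+1)2^J$. Since $\Theta=1/(1+\phi^{2q})$, some $q=O(\log L)$ ensures that
$$
|\Theta(t)-\mathbf 1_{t>0}|+|\Theta'(t)|\le L^{-d-2}\qquad(L^{-3}\le|t|\le1).
$$

Divide $[0,1]^d$ into cubes of side $1/L$, indexed by $j\in\{0,\dots,L-1\}^d$. In each cube that meets $\overline{\mathcal X}$, choose a point $x^{(j)}\in\overline{\mathcal X}$. Summing over these cubes, set
$$
g(x)=\sum_jV(x^{(j)})^Tx\ \prod_{i=1}^d\Big[\Theta\Big(x_i-\frac{j_i}L\Big)-\Theta\Big(x_i-\frac{j_i+1}L\Big)\Big].
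$$
Only $d(L+1)$ different denominators occur, so $g$ has degree $O(L\log^2L)$. If all coordinates of $x$ are at distance at least $L^{-3}$ from $\mathbb Z/L$, then $\nabla g(x)=V(x)+O(1/L)$, and thus $s_g(x)\le C/L$. The remaining points have probability $O(L^{-2})$, and $s_g^2\le m$ everywhere. Choosing $L$ of order $n/\log^2n$ proves the upper bound for large $n$. Bounded values of $n$ are absorbed in $C$.

For the lower bound, we use the coordinates of Section 3.2, and we may again assume that $\det D\not\equiv0$ and that $n$ is large. Multiplying each row of the Jacobian of $g$ by the square of the corresponding denominator does not change $B$. We can therefore write $B=G/Q$, where $G$ and $Q$ now denote polynomials of degree at most $2mn$. Where $Q\ne0$, the bracket of $e_1+B_1$ and $e_2+B_2$ lies in $\mathcal V(0)$ and annihilates $g$, so it vanishes.

There are polynomials $\widetilde A$ of degree at most $n$ such that $|A-\widetilde A|=o(1/n)$ and $|\nabla A-\nabla\widetilde A|=o(1)$, uniformly on $\mathcal C$. To obtain them, convolve a compactly supported $C^1$ extension of $A|_{\mathcal C}$ with the even kernel $\kappa_k$, and truncate the Taylor series as in (4.1). Put $b=B-\widetilde A=(G-Q\widetilde A)/Q$.

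Apply Lemma 3.2 to this numerator and to this denominator, with $h=1$ and $\rho=c/n$. By Cauchy's estimate, $|\nabla b|\le Cn|b|$ on at least half of $\mathcal C$. At these points, expanding the vanishing bracket and using (3.1) gives
$$
\beta_0/2\le C\big(|b|+|\nabla b|+|b||\nabla b|\big)\le Cn|b|(1+|b|).
$$
Hence $|b|\ge c/n$, and so $\sigma\ge c/(2n)$, on half of $\mathcal C$. Lemma 3.4 concludes the proof. ∎

## 6 Consequences for the collective loss

In this section we translate the preceding estimates into bounds on $\mathcal J$ and exhibit families to which they apply.

**Proposition 6.1.** *Under Assumption 2.1, for all $n\ge2$,*
$$
\inf_{g\in\mathcal P_n}\mathcal J(g)-\varepsilon_m\le C\frac{\log n}n,\qquad\inf_{g\in\mathcal R_n}\mathcal J(g)-\varepsilon_m\le C\frac{\log^4n}{n^2}.
$$
*If in addition the Frobenius condition fails at some point of $\mathcal X$, then*
$$
\inf_{g\in\mathcal P_n}\mathcal J(g)-\varepsilon_m\ge\frac cn,\qquad\inf_{g\in\mathcal R_n}\mathcal J(g)-\varepsilon_m\ge\frac c{n^2}.
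$$

*Proof.* On the compact set $\overline{\mathcal X}$, the function $\lambda_1$ is bounded and $\lambda_m-\lambda_{m+1}$ is bounded away from zero. By Lemma 2.3, the excess is comparable to $\mathbb E[s_g^2]$. Apply Propositions 3.1, 4.2 and 5.1, together with $\mathbb E[s_g^2]\ge\mathbb E[s_g]^2$. ∎

By [12, (2.11)], the truncated loss $\mathbb E[|\Pi^\perp_{\nabla g}\Pi_{\mathcal V}\nabla u_Y|^2]$ lies between $\mathbb E[\lambda_ms_g^2]$ and $\mathbb E[\lambda_1s_g^2]$. Its infimum therefore obeys the same bounds as the excess.

**Remark 6.2.** Under Assumption 2.1, an excess $o(1/n)$ along a sequence of polynomial degrees forces the Frobenius condition throughout $\mathcal X$. For comparison, suppose that $\mathcal V=\operatorname{span}\nabla g^*$ for a smooth map $g^*$ of rank $m$ near $\overline{\mathcal X}$. Polynomial approximation of $g^*$ in $C^1$ then makes the excess decay faster than any power of $n$.

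**Example 6.3** (Two quadratic polynomials). Let $X$ be uniform on $(-1,1)^3$, let $Y$ be uniform on $\{-1,1\}$, take $m=1$, and consider
$$
u_y(x)=2x_3+y\,(x_2+x_1x_3).
$$
Then $M=4e_3e_3^T+ww^T$ with $w=(x_3,1,x_1)^T$. Its nonzero eigenvalues are those of
$$
\begin{pmatrix}4&2x_1\\2x_1&1+x_1^2+x_3^2\end{pmatrix},
$$
so $\lambda_1-\lambda_2\ge1$ on the closed cube.

Since $M(0)=\operatorname{diag}(0,1,4)$, first-order perturbation shows that $\mathcal V(x)$ is spanned by $(0,x_1/3,1)+O(|x|^2)$. Hence $[\tau_1,\tau_2](0)=-e_3/3$, and the Frobenius condition fails. All four bounds of Proposition 6.1 apply. Its hypotheses persist under $C^1$-small perturbations of $M$.

For any $1\le m\le d-2$, we obtain an example on $(-1,1)^d$ by adding $3\sum_{j=2}^my_jx_{j+2}$, where the $y_j$ are further independent signs. This adds the eigenvalue $9$ with multiplicity $m-1$, and preserves both the gap and the bracket. For $m=d-1$, the Frobenius condition always holds.

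In the next example, the term $1/n$ dominates $\varepsilon_m$ over an arbitrarily long range of degrees.

**Example 6.4** (Small spectral tail). Let $X$ be uniform on $(-1,1)^3$, take $m=1$ and $0<\eta\le1$, and let $Y=(a,\varphi)$ be uniform on $(0,1)\times(0,2\pi)$. Choose an even $w\in C_c^\infty(-\frac12,\frac12)$ with $\int w^2=2$. With $t_j=\eta(j+a)$, define
$$
u_y(x)=\eta^2\sum_{j\in\mathbb Z}w\Big(\frac{x_1-t_j}\eta\Big)\cos\Big(\frac{x_3+t_jx_2}{\eta^2}+\varphi\Big).
$$
At most one term is nonzero at each point, and the gradients are bounded uniformly in $\eta$. Averaging over $\varphi$ and then over $a$ gives
$$
M(x)=\theta(x)\theta(x)^T+\eta^2\operatorname{diag}(c_1,c_2,0),\qquad\theta(x)=(0,x_1,1)^T,
$$
where $c_1=\frac12\int(w')^2$ and $c_2=\frac12\int t^2w(t)^2\,dt$. In particular $\varepsilon_1\le(c_1+c_2)\eta^2$.

The fields $e_1$ and $e_2-x_1e_3$ are orthogonal to $\theta$, and their bracket $-e_3$ is not. Proposition 3.1, applied to the line field spanned by $\theta$, yields
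$$
\mathcal J(g)\ge\mathbb E\big[|\Pi^\perp_{\nabla g(X)}\theta(X)|^2\big]\ge c/n\qquad(g\in\mathcal P_n),
$$
with $c$ independent of $\eta$. Reaching $\mathcal J(g)\le2\varepsilon_1$ thus requires a degree at least of order $1/\varepsilon_1$, although $M$ is a quadratic polynomial with uniformly bounded coefficients.

**Remark 6.5.** In the grouped setting, the loss is the sum of one collective loss per group [12, Section 4.2]. The lower bounds of Proposition 6.1 therefore hold for the total excess as soon as one group satisfies its hypotheses. The upper bounds hold if every group satisfies Assumption 2.1.

## 7 Conclusion and perspectives

### 7.1 Conclusion

Under Assumption 2.1, polynomial features approach the spectral bound $\varepsilon_m$ of [12] whether or not the principal subspaces are integrable. When the Frobenius condition fails, the best excess has order $1/n$ up to one logarithm, and the best mean angle has exact order $n^{-1/2}$. This limitation belongs to the class of features, so a better surrogate cannot remove it. Rational features square the rate, up to logarithms, and cannot do better.

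### 7.2 Perspectives

Three questions remain. The first is the logarithm in (1.3). The analogy with vortex energies suggests that it is necessary, but we have not proved this. The second is the dependence of the constants on $d$ and $m$, which we have not tracked. The third concerns the reconstruction error. Our estimates are about the loss $\mathcal J$, and the features of Section 4 come with no control on the connectedness or the Poincaré constants of their level sets. The lower bounds remain valid when such constraints are added, while the attainable rate under them is open.

## References

[1] G. Alberti, *A Lusin type theorem for gradients*, J. Funct. Anal. 100 (1991), 110–118.

[2] G. Alberti, A. Massaccesi and A. Merlo, *Frobenius theorem and fine structure of tangency sets to non-involutive distributions*, arXiv:2506.03715 (2025).

[3] Z. M. Balogh, *Size of characteristic sets and functions with prescribed gradient*, J. Reine Angew. Math. 564 (2003), 63–83.

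[4] D. Bigoni, Y. Marzouk, C. Prieur and O. Zahm, *Nonlinear dimension reduction for surrogate modeling using gradient information*, Inf. Inference 11 (2022), 1597–1639.

[5] P. G. Constantine, E. Dow and Q. Wang, *Active subspace methods in theory and practice: applications to kriging surfaces*, SIAM J. Sci. Comput. 36 (2014), A1500–A1524.

[6] S. K. Donaldson, *Symplectic submanifolds and almost-complex geometry*, J. Differential Geom. 44 (1996), 666–705.

[7] E. Giroux, *Géométrie de contact: de la dimension trois vers les dimensions supérieures*, Proceedings of the ICM, Beijing 2002, Vol. II, 405–414.

[8] A. Ibort, D. Martínez-Torres and F. Presas, *On the construction of contact submanifolds with prescribed topology*, J. Differential Geom. 56 (2000), 235–283.

[9] L. H. Loomis, *A note on the Hilbert transform*, Bull. Amer. Math. Soc. 52 (1946), 1082–1086.

[10] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J. 11 (1964), 11–14.

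[11] A. Nouy and A. Pasco, *Surrogate to Poincaré inequalities on manifolds for dimension reduction in nonlinear feature spaces*, arXiv:2505.01807 (2025).

[12] A. Pasco and A. Nouy, *Gradient-based collective and structured nonlinear dimension reduction with quadratic surrogates*, arXiv:2602.01143 (2026).

[13] E. Sandier and S. Serfaty, *Vortices in the Magnetic Ginzburg–Landau Model*, Birkhäuser, 2007.

[14] R. Vrabel, *Quantitative feedback-linearization margins under involutivity defects*, arXiv:2612.01405 (2026).

[15] O. Zahm, P. G. Constantine, C. Prieur and Y. M. Marzouk, *Gradient-based dimension reduction of multivariate vector-valued functions*, SIAM J. Sci. Comput. 42 (2020), A534–A558.
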